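# On the characterization and extension of degenerate preconditioned resolvents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Q$ be a bounded positive semi-definite operator on a separable Hilbert space. This work determines which mappings with nonempty graph have the form $(A+Q)^{-1}Q$ with $A$ maximally monotone, provided that $Q$ has closed range or the mapping has full domain. Three conditions are necessary and sufficient: $Q$-firm nonexpansiveness, stability under an averaging operation called the mean closure, and a condition on the recession cone of the values. If $Q$ has closed range and finite-dimensional kernel, we also show that a partially defined mapping extends to a single-valued, everywhere defined resolvent of this kind exactly when it is $Q$-firmly nonexpansive and its mean closure is at most single-valued. This criterion fails for every other nonzero $Q$. In finite dimensions, and for single-valued, everywhere defined resolvents, we deduce a description of all proximal point orbits of consistent problems. For inconsistent problems in the same setting with $Q\ne0$, the kernel components of the orbits are exactly the sequences of at most linear growth.

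**Key words.** Degenerate preconditioner, restricted monotonicity, Minty's theorem, Kirszbraun–Valentine theorem, proximal point method.

**AMS subject classifications.** 47H05, 47H09, 47J25, 90C25

## 1. Introduction

### 1.1. Motivation

Many splitting algorithms for an inclusion $0\in Ax$ on a real Hilbert space $\mathcal H$ can be written as the preconditioned proximal point method (PPM)
$$x^{k+1}\in T_Ax^k,\qquad T_A:=(A+Q)^{-1}Q, \tag{1.1}$$
where the positive semi-definite preconditioner $Q$ has a nontrivial kernel [6]. As in [17], the resolvent $T_A$ is called *well-defined* if it is single-valued and has full domain.

For $Q=I$, two classical theorems describe $T_A$ completely. By Minty's theorem [13], the resolvents of maximally monotone operators are exactly the everywhere defined firmly nonexpansive mappings. By the Kirszbraun–Valentine theorem [16], every firmly nonexpansive mapping on a subset extends to such a resolvent.

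For degenerate $Q$, Xue and Zhang [17] build the theory on *restricted monotonicity*, which only asks that $\operatorname{gra}A\cap(\mathcal H\times\operatorname{ran}Q)$ be monotone. This controls the component of $T_Ax$ in $\operatorname{ran}Q$, but not the component in $\ker Q$. Their convergence result for the latter rests on further hypotheses, including Lipschitz continuity of $T_A$.

We ask how much more can be proved when $A$ is maximally monotone on the whole space. The question is nontrivial already for $\mathcal H=\mathbb R^2$ and $Q=\operatorname{diag}(1,0)$. Each of the smooth mappings
$$(s,t)\mapsto(s/2,\,s^2),\qquad (s,t)\mapsto(s/2,\,s^3),\qquad (s,t)\mapsto(s,\,\sin s) \tag{1.2}$$
is the resolvent of an operator satisfying restricted monotonicity. Only the first is the resolvent of a maximally monotone operator.

### 1.2. Related works

Bredies, Chenchene, Lorenz and Naldi [6] developed the degenerate PPM in Hilbert spaces, assuming that $T_A$ is well-defined. For $Q$ with closed range, Xue and Zhang characterize full domain and single-valuedness of $T_A$ in terms of $A$ [17, Theorems 3.3 and 4.3]. They list non-closed ranges and inconsistent problems among their open directions. Linear relations are treated in [4], and nonmonotone operators in [1].

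The closest work is that of Li, Rockafellar and Sun [11]. For maximally monotone $A$ in finite dimensions, they show that the nonempty values of $T_A$ share a recession cone. They also show that one bounded value forces full domain and an a priori bound on the kernel component [11, Lemma 3.5, Theorem 3.6]. Our Lemmas 2.3 and 3.1 adapt these arguments.

All these works derive properties of $T_A$ from $A$, whereas we construct $A$ from a prescribed resolvent. Characterization and extension theorems in this direction appear in [5] for strictly monotone preconditioners, which excludes a kernel.

Our tools have several sources. The mean closure of Sect. 2 is the representable closure of Martínez-Legaz and Svaiter [12], which is based on the Fitzpatrick function [10]. The papers [12, 8] compare it with the intersection of *all* maximally monotone extensions. We need a *single* extension with a prescribed trace on $\mathcal H\times\operatorname{ran}Q$, and such an extension does not always exist. Countable averaging of nonexpansive mappings goes back to Bruck [7]. Our use of rapidly decreasing weights is related to the linear independence theorem of Erdős and Straus [9].

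### 1.3. Contributions and organization

Sect. 2 introduces the mean closure $\widehat T$ of a $Q$-firmly nonexpansive mapping $T$, and the common recession cone of its values.

Theorem 3.2 is a degenerate Minty theorem. Suppose that $T$ has nonempty graph, and that $\operatorname{ran}Q$ is closed or $\operatorname{dom}T=\mathcal H$. Then $T$ is the resolvent of a maximally monotone operator if and only if it is $Q$-firmly nonexpansive, equals $\widehat T$, and has full domain whenever its recession cone is a subspace of finite codimension in $\ker Q$. In this setting, every valid improvement of the results of [17] on $T_A$ under maximal monotonicity is therefore a consequence of these three properties.

Theorem 4.1 is a degenerate Kirszbraun–Valentine theorem for well-defined resolvents. It holds when $Q$ has closed range and finite-dimensional kernel. Proposition 4.3 gives a counterexample for every other nonzero $Q$.

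Sect. 5 treats well-defined resolvents in finite dimensions. Theorem 5.1 describes all orbits of consistent problems. Theorem 5.3 describes all kernel components of orbits of inconsistent problems with $Q\neq0$. It shows that Pazy's theorem [14] on the convergence of $x^k/k$ fails for the degenerate PPM, even if $T_A$ is Lipschitz continuous.

### 1.4. Notations, assumptions and preliminaries

The following is in force throughout.

**Assumption 1.** $\mathcal H$ is a separable real Hilbert space, and $Q:\mathcal H\to\mathcal H$ is linear, bounded, self-adjoint and positive semi-definite.

Put $N=\ker Q$ and $V=N^\perp=\overline{\operatorname{ran}}\,Q$. The projections of $x$ onto $V$ and $N$ are $x_{\mathsf r}$ and $x_{\mathsf k}$. We write $\langle x|y\rangle_Q=\langle Qx|y\rangle$ and $\|x\|_Q^2=\langle x|x\rangle_Q$. If $\operatorname{ran}Q$ is closed, then $\|\cdot\|_Q$ is an equivalent norm on $V$.

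For $p=(y,u)\in\mathcal H\times\mathcal H$, set
$$c(p)=\langle y|u\rangle,\qquad \sigma(p)=y+u,\qquad \omega(p)=u_{\mathsf k}.$$
A set $G\subseteq\mathcal H\times\mathcal H$ is monotone if $c(g-g')\ge0$ for all $g,g'\in G$. Note that $c(p)\le\frac14\|\sigma(p)\|^2$, and that
$$c(p-p')=-\|y-y'\|_Q^2\qquad\text{if } p=(y,Q(x-y)),\ p'=(y',Q(x-y')). \tag{1.3}$$

The *spread* of a convex combination $\bar g=\sum_i\lambda_ig_i$ is
$$\operatorname{sp}:=\sum_i\lambda_i\,c(g_i-\bar g)=\frac12\sum_{i,j}\lambda_i\lambda_j\,c(g_i-g_j).$$
Since $c$ is a quadratic form,
$$\sum_i\lambda_i\,c(g_i-p)=c(\bar g-p)+\operatorname{sp}\qquad\text{for every }p. \tag{1.4}$$
This also holds for countable combinations of a bounded family.

To a mapping $T:\mathcal H\to2^{\mathcal H}$ we associate the set
$$G_T=\{(y,Q(x-y)):y\in Tx\}.$$
The *defect* of two points $(x,y),(x',y')\in\operatorname{gra}T$ is
$$\delta=\langle y-y'|x-x'\rangle_Q-\|y-y'\|_Q^2=\tfrac14\|x-x'\|_Q^2-\tfrac14\|(2y-x)-(2y'-x')\|_Q^2 .$$
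It equals $c(g-g')$ for the corresponding points of $G_T$. For single-valued $T$ we write $\delta(x,x')$. The mapping $T$ is *$Q$-firmly nonexpansive* if all defects are nonnegative, that is, if $G_T$ is monotone. Two points with defect zero are called *tight*. Since $G_{T_A}=\operatorname{gra}A\cap(\mathcal H\times\operatorname{ran}Q)$, restricted monotonicity of $A$ is equivalent to $Q$-firm nonexpansiveness of $T_A$.

**Fact 1** ([13], [3, Chapters 20, 21, 23 and 25]).

(i) Every monotone set is contained in the graph of a maximally monotone operator.

(ii) The graphs of maximally monotone operators are exactly the sets $\{(\xi-F\xi,F\xi):\xi\in\mathcal H\}$ with $F:\mathcal H\to\mathcal H$ firmly nonexpansive.

(iii) If $A$ is maximally monotone, then so is $A+Q$, and its graph is sequentially closed in $\mathcal H^{\rm weak}\times\mathcal H^{\rm strong}$. If $Q$ is strongly positive, then $A+Q$ is surjective.

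## 2. Basic properties of the mean closure

In this section, $T$ is $Q$-firmly nonexpansive with nonempty graph, and $G=G_T\subseteq\mathcal H\times V$.

### 2.1. Definition and dual description

**Definition 2.1 (mean closure).** The set $\widehat G$ consists of the limits of sequences of finite convex combinations of points of $G$ whose spreads tend to zero. The *mean closure* of $T$ is
$$\widehat Tx=\{y:(y,Q(x-y))\in\widehat G\}.$$
We call $T$ *mean-closed* if $\widehat T=T$.

Explicitly, $y\in\widehat Tx$ means that there are convex combinations $(\bar x_n,\bar y_n)$ of points of $\operatorname{gra}T$ such that $Q\bar x_n\to Qx$, $\bar y_n\to y$, and the average defect between the combined points tends to zero.

Define
$$m(p)=\inf_{g\in G}c(p-g),\qquad \Phi=c-m .$$
The Fitzpatrick function $\Phi$ is the conjugate of $c+\iota_G$ for the pairing $[(y,u),(y',u')]=\langle y|u'\rangle+\langle y'|u\rangle$. Hence it is convex. It equals $c$ on $G$, and its domain is $\{m>-\infty\}$.

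**Lemma 2.2** (cf. [12]).

(i) $p_0\in\widehat G$ if and only if $m(p)\le c(p-p_0)$ for all $p$.

(ii) Every maximally monotone operator whose graph contains $G$ has a graph containing $\widehat G$.

(iii) $\widehat T$ is $Q$-firmly nonexpansive and mean-closed.

*Proof.* (i) By (1.4), $m(p)\le c(\bar g-p)+\operatorname{sp}$ for every convex combination of points of $G$. Passing to the limit proves the "only if" part.

Conversely, the inequality in (i) says that $\Phi^*(p_0)\le c(p_0)$. Since $\Phi$ is proper, the Fenchel–Moreau theorem shows that $\Phi^*$ is the closed convex envelope of $c+\iota_G$. So there are convex combinations $\bar g_n\to p_0$ with $\limsup_n\sum_i\lambda_{n,i}c(g_{n,i})\le c(p_0)$. Their spreads $\sum_i\lambda_{n,i}c(g_{n,i})-c(\bar g_n)$ are nonnegative, and hence tend to zero.

(ii) If $p$ lies in such a graph and $p_0\in\widehat G$, then $c(p-p_0)\ge m(p)\ge0$. Maximality puts $p_0$ in the graph.

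(iii) The set $\widehat G$ is monotone by (ii). By (i), every set between $G$ and $\widehat G$ has the same function $m$, and hence the same mean closure. This applies to $G_{\widehat T}$. ∎

### 2.2. The recession cone

Let $W=\omega(\operatorname{dom}\Phi)\subseteq N$, and define
$$\operatorname{rec}\widehat T=\{n\in N:\langle n|w\rangle\le0\ \text{ for all }w\in W\}.$$

**Lemma 2.3.** Every nonempty value of $\widehat T$ is closed and convex, lies in a translate of $N$, and has recession cone $\operatorname{rec}\widehat T$.

*Proof.* Fix $y\in\widehat Tx$ and put $g=(y,Q(x-y))$. By (1.3), $\widehat Tx\subseteq y+N$. For $n\in N$, we have $c(p-g-(n,0))=c(p-g)-\langle n|\omega(p)\rangle$. So Lemma 2.2-(i) gives
$$y+n\in\widehat Tx\iff\langle n|\omega(p)\rangle\le c(p-g)-m(p)\quad\text{for all }p\in\operatorname{dom}\Phi .$$
The right-hand sides are finite and nonnegative, and the claims follow. ∎

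### 2.3. Extensions

An *extension* is a firmly nonexpansive $F:\mathcal H\to\mathcal H$ with $F(y+u)=u$ for all $(y,u)\in G$. Write $\pi_F(\xi)=(\xi-F\xi,F\xi)$. By Fact 1, the sets $\pi_F(\mathcal H)$ are exactly the maximally monotone graphs containing $G$. Put
$$D=\sigma(\widehat G),\qquad \Sigma_\xi=\{p:\sigma(p)=\xi\}.$$

**Lemma 2.4.**

(i) For every extension $F$ and every $\xi$, we have $m(\pi_F(\xi))\ge0$. Moreover, $\pi_F(\xi)\in\widehat G$ if and only if $\xi\in D$.

(ii) A countable convex combination of extensions is an extension.

(iii) Let $G'\supseteq G$ be a monotone subset of $\mathcal H\times V'$, where $V'$ is a closed subspace. Then some extension $F$ satisfies $G'\subseteq\pi_F(\mathcal H)$ and $\operatorname{ran}F\subseteq V'$.

*Proof.* (i) Use monotonicity, Lemma 2.2-(ii), and the fact that $\pi_F(\mathcal H)$ meets each $\Sigma_\xi$ exactly once.

(ii) Fix $g_0=(y_0,u_0)\in G$. Every extension satisfies
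$$\|F\xi-u_0\|\le\|\xi-\sigma(g_0)\|, \tag{2.1}$$
so the series converges. Firm nonexpansiveness of $F$ means that $2F-I$ is nonexpansive, and convex combinations preserve this.

(iii) Apply Fact 1 in $V'$ to the monotone set $\{(P_{V'}y,u):(y,u)\in G'\}$. This gives a firmly nonexpansive $F':V'\to V'$. Take $F=F'\circ P_{V'}$. ∎

The next lemma shows that extensions have room to move at every point outside $D$.

**Lemma 2.5.** Let $\xi\in\mathcal H$.

(i) The function $m$ is concave on $\Sigma_\xi$.

(ii) If $\xi\notin D$, then $m(p)>0$ for some $p\in\Sigma_\xi$.

(iii) Let $p\in\Sigma_\xi$ with $m(p)>0$, and let $w\in W$. Then there is $p'\in\Sigma_\xi$ with $\omega(p')=w/2$ such that $m((1-t)p+tp')>0$ for all small $t>0$.

*Proof.* (i) Both $-\Phi$ and $u\mapsto c(\xi-u,u)$ are concave.

For the other parts, use Lemma 2.4-(iii) to choose an extension $F_0$ with range in $V$. Put $\gamma=\pi_{F_0}$, so that $m\circ\gamma\ge0$ and $\omega\circ\gamma=0$.

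(ii) The point $p_0=\gamma(\xi)$ is not in $\widehat G$. By Lemma 2.2-(i), the concave function
$$\psi(p)=m(p)-c(p-p_0)=[p,p_0]-c(p_0)-\Phi(p)$$
is positive at some $p_1$. Let $h=\sigma(p_1)-\xi$, and for $s>0$ let $p_2=\gamma(\xi-sh)$. Then $\psi(p_2)\ge-\frac14s^2\|h\|^2$. The point $p_3=(sp_1+p_2)/(1+s)$ lies in $\Sigma_\xi$, and
$$(1+s)\,\psi(p_3)\ge s\,\psi(p_1)-\tfrac14s^2\|h\|^2>0$$
if $s$ is small. Fix such an $s$, and let $p=p_0+t(p_3-p_0)\in\Sigma_\xi$. Since $\psi(p_0)=m(p_0)\ge0$,
$$m(p)=\psi(p)+t^2c(p_3-p_0)\ge t\,\psi(p_3)+t^2c(p_3-p_0).$$
This is positive for small $t>0$.

(iii) Choose $q\in\operatorname{dom}\Phi$ with $\omega(q)=w$, and put $p'=\frac12q+\frac12\gamma(2\xi-\sigma(q))$. Then $p'\in\Sigma_\xi\cap\operatorname{dom}\Phi$ and $\omega(p')=w/2$. Since $m(p')$ is finite, (i) gives the claim. ∎

We refer to the passage from $p$ to $(1-t)p+tp'$ as *tilting $p$ towards $w$*.

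## 3. Characterization of the degenerate preconditioned resolvent

### 3.1. Necessary conditions

**Lemma 3.1.** Let $A$ be maximally monotone, and let $T=T_A$ have nonempty graph.

(i) $T$ is $Q$-firmly nonexpansive and mean-closed.

(ii) If $\operatorname{ran}Q$ is closed and $\operatorname{rec}T$ is a subspace of finite codimension in $N$, then $\operatorname{dom}T=\mathcal H$.

(iii) If $\operatorname{ran}Q$ is closed, $\dim N<\infty$ and $T$ is at most single-valued, then $T$ is well-defined and continuous. Moreover, for some constant $C$,
$$\|y_{\mathsf k}\|\le C\,(1+\|y_{\mathsf r}\|)\,(1+\|Q(x-y)\|)\qquad\text{whenever }y=Tx. \tag{3.1}$$

*Proof.* (i) This follows from Lemma 2.2-(ii).

(ii) Let $L=\operatorname{rec}T$ and $N_1=N\cap L^\perp$. Since $L$ is a subspace, $W\perp L$. Since $\operatorname{gra}A\subseteq\operatorname{dom}\Phi$, it follows that $\operatorname{ran}A\perp L$.

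Suppose that $d\in N_1$ satisfies $\langle d|u'\rangle\le0$ for all $u'\in\operatorname{ran}A$. For $(y,u)\in G_T$ and $t\ge0$, the point $(y+td,u)$ is monotonically related to $\operatorname{gra}A$, so it belongs to $\operatorname{gra}A$. Thus $d\in L$, and $d=0$.

By compactness of the unit sphere of $N_1$, there are therefore $\beta>0$ and finitely many $(y_j,u_j)\in\operatorname{gra}A$ with $\max_j\langle d|u_j\rangle\ge\beta\|d\|$ on $N_1$. For $(y,u)\in\operatorname{gra}A$, monotonicity gives
$$\langle P_{N_1}y|u_j\rangle=\langle y|u_j\rangle-\langle y_{\mathsf r}|u_j\rangle\le\langle y|u\rangle-\langle y_j|u\rangle+\langle y_j|u_j\rangle-\langle y_{\mathsf r}|u_j\rangle .$$
Hence
$$\|P_{N_1}y\|\le C\big(1+\|y_{\mathsf r}\|+\|u\|+\max\{\langle y|u\rangle,0\}\big)\qquad\text{on }\operatorname{gra}A. \tag{3.2}$$

Fix $x\in\mathcal H$. For $\varepsilon\in(0,1)$, the operator $Q+\varepsilon P_N$ is strongly positive. So there is $y^\varepsilon$ with
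$$u^\varepsilon:=Q(x-y^\varepsilon)-\varepsilon y^\varepsilon_{\mathsf k}\in Ay^\varepsilon .$$
As $u^\varepsilon\perp L$, we have $y^\varepsilon_{\mathsf k}\in N_1$. Monotonicity against a fixed $(y_0,u_0)\in G_T$ yields
$$\varepsilon\,\langle y^\varepsilon_{\mathsf k}-y_{0,\mathsf k}|y^\varepsilon_{\mathsf k}\rangle\le\langle y^\varepsilon_{\mathsf r}-y_{0,\mathsf r}\,|\,Q(x-y^\varepsilon_{\mathsf r})-u_0\rangle .$$
Since $Q$ is strongly positive on $V$, the quantity $\|y^\varepsilon_{\mathsf r}\|^2+\varepsilon\|y^\varepsilon_{\mathsf k}\|^2$ is bounded. Thus $u^\varepsilon$ is bounded and $\langle y^\varepsilon|u^\varepsilon\rangle$ is bounded above. By (3.2), $y^\varepsilon$ is bounded.

Finally, $Qx-\varepsilon y^\varepsilon_{\mathsf k}\in(A+Q)y^\varepsilon$. By Fact 1-(iii), every weak sequential cluster point of $y^\varepsilon$ as $\varepsilon\to0$ lies in $Tx$.

(iii) Here $L=\{0\}$, so $T$ has full domain by (ii). Inequality (3.1) is (3.2) with $N_1=N$ and $u\in V$. The range component of $T$ is Lipschitz continuous. The kernel component is locally bounded by (3.1), has closed graph, and takes values in a finite-dimensional space. So it is continuous. ∎

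### 3.2. Main result

**Theorem 3.2 (degenerate Minty theorem).** Let $T:\mathcal H\to2^{\mathcal H}$ have nonempty graph. Suppose that $\operatorname{ran}Q$ is closed or that $\operatorname{dom}T=\mathcal H$. Then $T=(A+Q)^{-1}Q$ for some maximally monotone $A$ if and only if the following hold.

(a) $T$ is $Q$-firmly nonexpansive.

(b) $T$ is mean-closed.

(c) If $\operatorname{rec}T$ is a linear subspace of finite codimension in $\ker Q$, then $\operatorname{dom}T=\mathcal H$.

*Proof.* Necessity is Lemma 3.1. Assume (a)–(c), and let $G=G_T$. It suffices to find an extension $F$ such that
$$F\xi\in\operatorname{ran}Q\ \Longrightarrow\ \xi\in D. \tag{3.3}$$
Indeed, by Lemma 2.4-(i), the graph $\pi_F(\mathcal H)$ then has the same trace on $\mathcal H\times\operatorname{ran}Q$ as $\widehat G$. Its resolvent is therefore $\widehat T=T$.

*Step-1: reduction to three cases.* If $D=\mathcal H$, every extension satisfies (3.3).

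If $W=\{0\}$, then $\operatorname{rec}T=N$. By (c) and Lemma 2.3, every $Tx$ is a coset of $N$. By (1.3), no larger mapping is $Q$-firmly nonexpansive. So any maximally monotone $A$ whose graph contains $G$ has $T_A=T$.

Assume from now on that $D\ne\mathcal H$ and $W\neq\{0\}$. By (c), one of the following holds, and we fix one that does.

- *Case I:* $\operatorname{dom}T=\mathcal H$.
- *Case II:* $\operatorname{rec}T$ is not a subspace. Then there are $e\in\operatorname{rec}T$ and $w^0\in W$ with $\langle e|w^0\rangle<0$.
- *Case III:* $\operatorname{rec}T$ is a subspace of infinite codimension in $N$. Then $\operatorname{rec}T=N\cap W^\perp$, so $W$ spans an infinite-dimensional space.

*Step-2: extensions with one kernel direction.* For each $\xi\notin D$, Lemma 2.5-(ii) gives $p_\xi\in\Sigma_\xi$ with $m(p_\xi)>0$. Tilting towards a nonzero element of $W$, we may assume that $\omega(p_\xi)\ne0$. In Case II we tilt towards $w^0$. Since $\langle e|\cdot\rangle\le0$ on $W$, this gives $\langle e|\omega(p_\xi)\rangle<0$.

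The open balls $B(\xi,\|\omega(p_\xi)\|/2)$ cover $\mathcal H\setminus D$. By separability, so do those centered at a sequence $\xi_1,\xi_2,\dots$, with repetitions allowed. Write $p_i=p_{\xi_i}$ and $w_i=\omega(p_i)$.

In Case III we modify the $p_i$ one after another. Tilt $p_i$ towards an element of $W$ outside $\operatorname{span}\{w_1,\dots,w_{i-1}\}$. At most one value of $t$ puts the new $w_i$ in this span, and for small $t$ its norm exceeds half the old one. So we may assume that the $w_i$ are linearly independent.

In all three cases, we now have
$$\mathcal H\setminus D\subseteq\bigcup_iB(\xi_i,\|w_i\|).$$

The set $G\cup\{p_i\}$ is monotone. By Lemma 2.4-(iii), there is an extension $F_i$ with $\pi_{F_i}(\xi_i)=p_i$ and range in $V\oplus\mathbb Rw_i$. Write $(F_i\xi)_{\mathsf k}=t_i(\xi)w_i$. Then $t_i(\xi_i)=1$, and nonexpansiveness gives $|t_i(\xi)-1|\,\|w_i\|\le\|\xi-\xi_i\|$. Thus $t_i>0$ on $B(\xi_i,\|w_i\|)$, and
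$$t_i(\xi)=0\ \text{ for all }i\quad\Longrightarrow\quad\xi\in D. \tag{3.4}$$

*Step-3: averaging without cancellation.* Let $F=\sum_i\lambda_iF_i$, with $\lambda_i=2^{-i}$ in Cases I and II. The weights for Case III are chosen below, independently of $\xi$. Suppose that $F\xi\in\operatorname{ran}Q$. Then
$$\sum_i\lambda_it_i(\xi)w_i=0. \tag{3.5}$$
By (3.4), it remains to show that every $t_i(\xi)$ vanishes.

*Case I.* Write $p=\pi_F(\xi)=(y,Q(x-y))$ for a suitable $x$. Choose $y'\in Tx$, and put $g=(y',Q(x-y'))\in G$. The point $p$ is the average of the points $\pi_{F_i}(\xi)$, all of which lie in $\Sigma_\xi$. So (1.4) and (1.3) give
$$0\le\sum_i\lambda_i\,c\big(\pi_{F_i}(\xi)-g\big)=-\|y-y'\|_Q^2-\sum_i\lambda_i\|F_i\xi-F\xi\|^2 .$$
Hence $F_i\xi=F\xi\in V$, and $t_i(\xi)=0$ for all $i$.

*Case II.* Since $\pi_{F_i}(\xi)\in\operatorname{dom}\Phi$, we have $t_i(\xi)w_i\in W$. Thus $t_i(\xi)\langle e|w_i\rangle\le0$. By (3.5), all these numbers vanish. As $\langle e|w_i\rangle<0$, we get $t_i(\xi)=0$.

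*Case III.* By linear independence, the numbers
$$\theta_n=\min\Big\{\Big\|\sum_{i\le n}a_i\frac{w_i}{\|w_i\|}\Big\|:\ \max_{i\le n}|a_i|=1\Big\}$$
are positive, and they are nonincreasing in $n$. Take $\lambda_i=\nu\,2^{-i}\theta_i$, where $\nu$ normalizes the sum to one.

Put $a_i=\lambda_it_i(\xi)\|w_i\|$ and $R=\|\xi-\sigma(g_0)\|$. By (2.1), $|a_i|\le R\lambda_i$. Splitting the sum (3.5) after $n$ terms gives
$$\theta_n\max_{i\le n}|a_i|\le\sum_{i>n}|a_i|\le R\,\nu\,2^{-n}\theta_n .$$
Dividing by $\theta_n$ and letting $n\to\infty$ shows that all $a_i$ vanish. This proves (3.3). ∎

**Remark 1.** For $Q=I$, condition (c) says that $T$ has full domain, and (b) then follows from (a). So Minty's theorem is the non-degenerate case. The necessity of (c) is a nonlinear counterpart of Stenger's lemma [15] on compressions of self-adjoint operators to subspaces of finite codimension.

The theorem locates the gap between restricted and global monotonicity.

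**Corollary 3.3.** Let $A_0$ satisfy restricted monotonicity, and let $T_{A_0}$ have full domain. Then $\widehat{T_{A_0}}$ is the smallest resolvent of a maximally monotone operator whose graph contains that of $T_{A_0}$. In particular, $T_{A_0}$ is itself such a resolvent if and only if it is mean-closed.

*Proof.* Combine Lemma 2.2-(ii), (iii) with Theorem 3.2. ∎

### 3.3. Sufficient condition

For well-defined mappings, condition (b) can be checked by a pointwise estimate.

**Lemma 3.4.** Let $T:\mathcal H\to\mathcal H$ be $Q$-firmly nonexpansive. Suppose that for all $x\in\mathcal H$ and $\varepsilon>0$ there is $C$ with
$$\|(Tx'-Tx)_{\mathsf k}\|\le\varepsilon+C\,\delta(x,x')\qquad\text{for all }x'\in\mathcal H. \tag{3.6}$$
Then $T=T_A$ for some maximally monotone $A$.

*Proof.* Let $y\in\widehat Tx$, with approximating combinations $\sum_i\lambda_{n,i}(x_{n,i},Tx_{n,i})$. Apply (1.4) with $p=(Tx,Q(x-Tx))$, and then (1.3):
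$$0\le\sum_i\lambda_{n,i}\,\delta(x,x_{n,i})\longrightarrow-\|y-Tx\|_Q^2 .$$
So $y-Tx\in N$, and the sum tends to zero. Averaging (3.6) gives $\|y-Tx\|\le\varepsilon$ for every $\varepsilon>0$. Hence $T$ is mean-closed, and Theorem 3.2 applies. ∎

**Corollary 3.5.** Let $\operatorname{ran}Q$ be closed and $\dim N<\infty$. Let $S:V\to V$ be such that $2S-I$ is $\rho$-Lipschitz for $\|\cdot\|_Q$ with $\rho<1$, and let $K:V\to N$ be arbitrary. Then $x\mapsto Sx_{\mathsf r}+Kx_{\mathsf r}$ is the resolvent of a maximally monotone operator if and only if $K$ is continuous and
$$\sup_{v\in V}\frac{\|Kv\|}{1+\|v\|^2}<\infty .$$

*Proof.* Necessity is Lemma 3.1-(iii). For sufficiency, note that $\delta(x,x')\ge\frac14(1-\rho^2)\|x-x'\|_Q^2$. Then (3.6) follows from continuity when $x'_{\mathsf r}$ is near $x_{\mathsf r}$, and from quadratic growth otherwise. ∎

In particular, the quadratic growth allowed by [11, Theorem 3.6] is attained. A related phenomenon for parametric convex programs on compact sets is due to Baes, Diehl and Necoara [2].

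### 3.4. Examples

In both examples, $\mathcal H=\mathbb R^2$ and $Q=\operatorname{diag}(1,0)$.

**Example 1.** Each mapping $T$ in (1.2) is $Q$-firmly nonexpansive, and is the resolvent of the operator with graph $G_T$. Corollary 3.5 accepts the first mapping and rejects the second. For the third, all pairs are tight, so $\widehat T(s,t)=\{s\}\times[-1,1]$. Thus even Lipschitz continuity and a bounded kernel component do not imply (b).

**Example 2.** For $s\in[0,1]$, let
$$T_1(s,t)=\{(s/2,0)\},\qquad T_2(s,t)=\{s/2\}\times[0,\infty),$$
and let both values be empty for other $s$. Both mappings satisfy (a). They satisfy (b) because the sets $G_{T_i}$ are closed and convex. The mapping $T_1$ violates (c), while $T_2$ is the resolvent of a maximally monotone operator by Case II. If $t$ ranges over $\ell^2$ instead of $\mathbb R$, then $T_1$ is also such a resolvent, by Case III.

## 4. Extension to a well-defined resolvent

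By Lemma 2.4-(iii), a $Q$-firmly nonexpansive mapping always extends to a resolvent whose nonempty values are whole cosets of $N$. The difficulty is to obtain single values.

### 4.1. Main result

**Theorem 4.1 (degenerate Kirszbraun–Valentine theorem).** Let $\operatorname{ran}Q$ be closed and $\dim\ker Q<\infty$. Let $T:\mathcal H\to2^{\mathcal H}$ have nonempty graph. The following are equivalent.

(i) There is a maximally monotone $A$ such that $T_A$ is well-defined and $\operatorname{gra}T\subseteq\operatorname{gra}T_A$.

(ii) $T$ is $Q$-firmly nonexpansive, and $\widehat T$ is at most single-valued.

*Proof.* (i)⟹(ii) follows from Lemma 2.2-(ii). Assume (ii), and let $G=G_T$. If $N=\{0\}$, any extension works by Lemma 3.1-(iii), so let $N\ne\{0\}$. By Lemma 2.3, $\operatorname{rec}\widehat T=\{0\}$. Hence
$$\text{for every }n\in N\setminus\{0\}\text{ there is }w\in W\text{ with }\langle n|w\rangle<0. \tag{4.1}$$

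*Step-1: for all $\xi\in\mathcal H$ and $n\in N\setminus\{0\}$, some extension satisfies $F(\xi+n)\ne F\xi$.* The claim is unchanged if $(\xi,n)$ is replaced by $(\xi+n,-n)$.

Suppose that both $\xi$ and $\xi+n$ lie in $D$. If $F(\xi+n)=F\xi$, then two points of $\widehat G\subseteq\mathcal H\times\operatorname{ran}Q$ differ by $(n,0)$. This contradicts (ii).

Suppose that $\xi\in D$ and $\xi+n\notin D$. Every extension has $F\xi\in V$. By Lemma 2.5 and (4.1), there is $p\in\Sigma_{\xi+n}$ with $m(p)>0$ and $\omega(p)\ne0$. An extension through $p$ has $F(\xi+n)\notin V$.

Suppose finally that neither point lies in $D$. Lemma 2.5-(ii) gives points with $m>0$ in $\Sigma_\xi$ and in $\Sigma_{\xi+n}$. Take an extension through each, and let $F$ be their average. By Lemma 2.5-(i), $m$ is positive at both $p=\pi_F(\xi)$ and $q=\pi_F(\xi+n)$. We are done unless $F\xi=F(\xi+n)=:u$. By symmetry, assume that $\langle n|u\rangle\ge0$.

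Tilt $p$ towards the element $w$ given by (4.1). This produces $p_t=(1-t)p+tp'$ with $p'=(\xi-u',u')$ and $\langle n|u'\rangle<0$. For small $t>0$ we have $m(p_t)>0$ and
$$c(p_t-q)=t\,\langle n|u-u'\rangle-t^2\|u'-u\|^2>0 .$$
So $G\cup\{p_t,q\}$ is monotone. An extension through $p_t$ and $q$ takes the values $u+t(u'-u)$ at $\xi$ and $u$ at $\xi+n$. These differ.

*Step-2: one extension for all pairs.* For a fixed extension, the condition $F(\xi+n)\ne F\xi$ is open in $(\xi,n)$. By separability, there are extensions $F_1,F_2,\dots$ such that each pair in $\mathcal H\times(N\setminus\{0\})$ satisfies it for some $F_i$. For $F=\sum_i2^{-i}F_i$, firm nonexpansiveness gives
$$\langle n\,|\,F(\xi+n)-F\xi\rangle\ge\sum_i2^{-i}\|F_i(\xi+n)-F_i\xi\|^2>0\qquad(n\in N\setminus\{0\}). \tag{4.2}$$

Let $\operatorname{gra}A=\pi_F(\mathcal H)$, and let $y,y'\in T_Ax$. By (1.3), $n=y'-y\in N$. With $u=Q(x-y)$ and $\xi=y+u$, we have $F\xi=F(\xi+n)=u$. By (4.2), $n=0$. Thus $T_A$ is at most single-valued, and it is well-defined by Lemma 3.1-(iii). ∎

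### 4.2. Compact data

For compact data in finite dimensions, and in particular for finite data, the criterion becomes algebraic.

**Corollary 4.2.** Let $\dim\mathcal H<\infty$, and let $T$ have nonempty compact graph. Then Theorem 4.1-(i) holds if and only if $T$ is $Q$-firmly nonexpansive and
$$\sum_ia_i=0,\quad\sum_ia_iQx_i=0\quad\Longrightarrow\quad\sum_ia_iy_i=0 \tag{4.3}$$
for every finite family of pairwise tight points $(x_i,y_i)\in\operatorname{gra}T$ and all real $a_i$.

*Proof.* Let $T$ be $Q$-firmly nonexpansive. The convex hull of $\{(g,c(g)):g\in G_T\}$ is compact, and it contains $(p,c(p))$ for every $p\in\widehat G$. So $\widehat G$ consists exactly of the convex combinations of spread zero. These are the convex combinations of pairwise tight points.

If (4.3) fails, normalize the positive and the negative coefficients separately. This gives two different values of $\widehat T$ at one point.

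Conversely, assume (4.3), and let $y,y'\in\widehat Tx$. Write the corresponding points of $\widehat G$ as $\sum_i\lambda_ig_i$ and $\sum_j\mu_jg_j'$, with positive weights and spread zero. Applying (1.4) twice and then (1.3) gives
$$\sum_{i,j}\lambda_i\mu_j\,c(g_i-g_j')=-\|y-y'\|_Q^2\le0 .$$
So all the points involved are pairwise tight. Now (4.3), with coefficients $\lambda_i$ and $-\mu_j$, yields $y=y'$. Theorem 4.1 completes the proof. ∎

### 4.3. Sharpness of the assumptions

**Proposition 4.3.** Let $Q\ne0$. If $\dim\ker Q=\infty$ or $\operatorname{ran}Q$ is not closed, then some $T$ satisfies (ii) but not (i) of Theorem 4.1.

*Proof.* Let $A$ be maximally monotone with $T_A$ well-defined. By Fact 1-(iii), the sets $\{x:\|T_Ax\|\le j\}$ are closed. By Baire's theorem, every nonempty closed set then has a nonempty relatively open subset on which $T_A$ is bounded. It therefore suffices to find a $T$ satisfying (ii) that is unbounded near every point of its domain.

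*Infinite-dimensional kernel.* Choose $e\in V$ with $\|e\|_Q=1$, an orthonormal sequence $(n_j)_{j\ge1}$ in $N$, and an enumeration $(q_j)_{j\geq1}$ of $\mathbb Q\cap[0,1]$. Put
$$T(q_je)=\tfrac12q_je+j\,n_j .$$
The defects are $\frac14(q_i-q_j)^2\geq0$, and $T$ is unbounded near every point of its domain.

Let $y\in\widehat Tx$, with approximating weights $(\lambda_{l,j})_j$ as $l\to\infty$. Then $x_{\mathsf r}=qe$ for some $q$, and $\sum_j\lambda_{l,j}(q_j-q)^2\to0$. So $\lambda_{l,j}\to0$ unless $q_j=q$.

The kernel components converge, so $\sum_jj^2\lambda_{l,j}^2$ is bounded. By the Cauchy–Schwarz inequality, $\sum_{j>J}\lambda_{l,j}\le CJ^{-1/2}$ uniformly in $l$. Hence $q=q_i$ for some $i$, and $\lambda_{l,i}\to1$. Comparing coordinates gives $y=T(q_ie)$. Thus (ii) holds.

*Non-closed range.* Here $0$ is an accumulation point of the spectrum of $Q$. Choose unit vectors $e_j\in V$, $j\ge1$, in the spectral subspaces of disjoint intervals, with $2j\|e_{j+1}\|_Q\le\|e_j\|_Q$. They are orthogonal for both $\langle\cdot|\cdot\rangle$ and $\langle\cdot|\cdot\rangle_Q$. On their linear span, define the linear mapping
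$$Tx=\tfrac12x+\sum_jj\,\langle x|e_j\rangle\,e_{j+1}.$$
Then $\|2Tx-x\|_Q\le\|x\|_Q$, so $T$ is $Q$-firmly nonexpansive. The values of $\widehat T$ lie in $V$, so $\widehat T$ is at most single-valued by Lemma 2.3. Since $T$ is linear and unbounded, it is unbounded near every point of its domain. ∎

**Remark 2.** Let $Q$ be injective with non-closed range, and let $A$ be maximally monotone with $\operatorname{gra}A\supseteq G_T$ for the last $T$. Then $T_A$ is at most single-valued but cannot have full domain. It violates (c), so the standing hypothesis of Theorem 3.2 cannot be dropped.

## 5. Orbits of the degenerate PPM

In this section, $\dim\mathcal H<\infty$. An *orbit for $A$* is a sequence with $x^{k+1}=T_Ax^k$ for all $k\in\mathbb N$, where $A$ is maximally monotone and $T_A$ is well-defined. The problem is *consistent* if $\operatorname{zer}A\ne\varnothing$.

### 5.1. Consistent problems

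Orbits of consistent problems are known to converge; cf. [17, Theorem 5.2] and [11]. The next theorem gives all their remaining properties. For a convergent sequence, let $x^\infty$ be its limit, and use the convention $\infty+1=\infty$. For $k,l\in\mathbb N\cup\{\infty\}$, put
$$\delta_{kl}=\big\langle x^{k+1}-x^{l+1}\,\big|\,(x^k-x^{k+1})-(x^l-x^{l+1})\big\rangle_Q .$$

**Theorem 5.1.** A sequence $(x^k)_{k\in\mathbb N}$ is an orbit of a consistent problem if and only if the following hold.

(i) The sequence converges.

(ii) $\delta_{kl}\ge0$ for all $k,l$.

(iii) For every finite $J\subseteq\mathbb N\cup\{\infty\}$ with $\delta_{kl}=0$ on $J\times J$, and all real $(a_k)_{k\in J}$,
$$\sum_{k\in J}a_k=0,\quad\sum_{k\in J}a_kQx^k=0\quad\Longrightarrow\quad\sum_{k\in J}a_kx^{k+1}=0 .$$

*Proof.* Consider an orbit for $A$ with $\operatorname{zer}A\neq\varnothing$. By [17, Theorems 3.3 and 5.2], restricted monotonicity and full domain imply that $x^k_{\mathsf r}\to x^\star_{\mathsf r}$ for some $x^\star\in\operatorname{zer}A$. By Lemma 3.1-(iii),
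$$x^{k+1}=T_Ax^k_{\mathsf r}\to T_Ax^\star_{\mathsf r}=x^\star .$$
So (i) holds, and the compact set $\{(x^k,x^{k+1}):k\in\mathbb N\cup\{\infty\}\}$ lies in $\operatorname{gra}T_A$. Corollary 4.2 gives (ii) and (iii).

Conversely, assume (i)–(iii). Corollary 4.2 places the same compact set in the graph of a well-defined $T_A$ with $A$ maximally monotone. Then $T_Ax^\infty=x^\infty$, so $0\in Ax^\infty$. ∎

Condition (iii) has a simple consequence. If $x^k_{\mathsf r},\dots,x^{k+3}_{\mathsf r}$ form an arithmetic progression, then so do $x^{k+1}_{\mathsf k},x^{k+2}_{\mathsf k},x^{k+3}_{\mathsf k}$. When there are no tight pairs, (iii) is void.

**Corollary 5.2.** Let $(v^k)$ be a convergent sequence in $V$ with $\delta_{kl}>0$ for all distinct $k,l\in\mathbb N\cup\{\infty\}$. Let $(z^k)$ be a sequence in $N$. Then $(v^k+z^k)$ is an orbit of a consistent problem if and only if $(z^k)$ converges.

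*Proof.* The numbers $\delta_{kl}$ depend only on the range components. Apply Theorem 5.1. ∎

For instance, $v^k=2^{-k}v$ with $0\ne v\in V$ gives $\delta_{kl}=\frac14(2^{-k}-2^{-l})^2\|v\|_Q^2$. So the range component can converge linearly while the kernel component follows any prescribed convergent sequence. Without a quantitative hypothesis, such as the Lipschitz condition in [17, Assumption 7], no rate transfers to the kernel.

### 5.2. Inconsistent problems

By Pazy's theorem [14], $x^k/k$ converges along every orbit of a nonexpansive self-mapping of a Hilbert space. Applied in $(V,\|\cdot\|_Q)$, it shows that $x^k_{\mathsf r}/k$ converges for the degenerate PPM. For the kernel component, only the growth bound survives.

**Theorem 5.3.** Let $Q\ne0$, and let $(z^k)_{k\in\mathbb N}$ be a sequence in $\ker Q$.

(i) There is an orbit of an inconsistent problem with $x^k_{\mathsf k}=z^k$ for all $k$ if and only if $\sup_k\|z^k\|/(k+1)<\infty$.

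(ii) There is such an orbit with $T_A$ Lipschitz continuous if and only if $\sup_k\|z^{k+1}-z^k\|<\infty$.

*Proof.* *Necessity.* Along an orbit, $\|x^{k+1}-x^k\|_Q$ is nonincreasing. So $Q(x^k-x^{k+1})$ is bounded, and $\|x^k_{\mathsf r}\|=O(k)$. Now (3.1) gives $\|z^k\|=O(k)$. If $T_A$ is $\ell$-Lipschitz, then $\|x^{k+2}-x^{k+1}\|\le\ell\,\|x^{k+1}_{\mathsf r}-x^k_{\mathsf r}\|$, which is bounded.

*Sufficiency.* The condition in (ii) implies that in (i), so assume the latter. Choose $e\in V$ with $\|e\|_Q=1$. Let
$$a(s)=2-\tfrac12\arctan s\in(1,3),\qquad s_0=0,\qquad s_{k+1}=s_k+a(s_k).$$
Let $\kappa:\mathbb R\to N$ be constant on $(-\infty,0]$ and affine on each $[s_k,s_{k+1}]$, with $\kappa(s_k)=z^{k+1}$. Then $\kappa$ is continuous and has at most linear growth. Under the condition in (ii), it is Lipschitz continuous. Define
$$Tx=(s+a(s))\,e+\kappa(s),\qquad s=\langle x|e\rangle_Q .$$

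The function $a$ is strictly decreasing and $\frac12$-Lipschitz. With $s'=\langle x'|e\rangle_Q$, this gives
$$\delta(x,x')=\big(s-s'+a(s)-a(s')\big)\big(a(s')-a(s)\big)\ge\tfrac12\,|s-s'|\,|a(s)-a(s')| .$$
In particular, $T$ is $Q$-firmly nonexpansive.

Fix $x$ and $\varepsilon>0$. Choose $\eta>0$ such that $\|\kappa(s')-\kappa(s)\|\le\varepsilon$ whenever $|s'-s|<\eta$. For $|s'-s|\ge\eta$, the number $|a(s)-a(s')|$ is bounded away from zero, and $\|\kappa(s')-\kappa(s)\|\le C|s'-s|$. Hence (3.6) holds.

By Lemma 3.4, $T=T_A$ for some maximally monotone $A$. Since $a>0$, the mapping $T$ has no fixed point, so $\operatorname{zer}A=\varnothing$. Its orbit from $x^0=z^0$ is $x^k=s_ke+z^k$. ∎

**Example 3.** In $\mathbb R^2$ with $Q=\operatorname{diag}(1,0)$, take $z^k=(0,\,k\sin\log(k+1))$. This sequence has bounded increments. So there is a maximally monotone $A$ with a well-defined, Lipschitz continuous resolvent and an orbit along which $x^k/k$ does not converge.

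## 6. Concluding remarks

For full-domain resolvents, mean-closedness is exactly what maximal monotonicity adds to restricted monotonicity. This holds whether or not the range of the preconditioner is closed. Two questions are not settled here.

- When $\operatorname{ran}Q$ is not closed and $T$ does not have full domain, the proof of Theorem 3.2 still shows that (a)–(c) are sufficient. By Remark 2, (c) is no longer necessary, and we do not know its correct replacement.
- The operators constructed above are not claimed to be subdifferentials. The corresponding characterization for convex minimization would be a degenerate form of Moreau's description of proximity operators.
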